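# Efficient Submatrix Localization under Arbitrary Oblivious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a randomly located $k\times k$ principal submatrix whose entries are raised by $\lambda$ inside an $n\times n$ matrix. The background matrix has entries in $[-1,1]$ and is fixed before the location is drawn. It is otherwise arbitrary, so it may be dependent, biased, or full of decoy blocks. We give a polynomial-time algorithm whose output list contains the exact location whenever $\lambda^3k^2\ge n\,\mathrm{polylog}(n)$. We also show that the exponent $3$ cannot be improved, assuming the hardness of a planted vector problem for which we prove a low-degree lower bound. Under that assumption, dropping all distributional conditions on the noise moves the computational threshold from $\lambda\approx(n/k^2)^{1/2}$ to $\lambda\approx(n/k^2)^{1/3}$.

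## 1 Introduction

Finding a group of co-expressed genes, or a community in a weighted network, amounts to locating a small block of unusually large entries in a data matrix. The standard model for this task is $Y=\lambda xx^\top+Z$, where $x$ indicates a hidden set of about $k$ of the $n$ indices. Suppose $Z$ has independent standard Gaussian entries and $k\gg\sqrt n$. Then efficient algorithms find the set once $\lambda\gg(n/k^2)^{1/2}$, and they are believed to fail below this level [5, 14, 20].

Real backgrounds contain batch effects, latent factors and other blocks. A matrix with bounded entries can have about $n^2/(\lambda k)^2$ eigenvalues as large as that of the signal. The leading eigenvectors and the densest block may then be unrelated to $x$.

Two robust models have received most of the attention: a) semirandom models, in which the entries touching the block stay random, and b) oblivious outlier models, in which the noise may be very large but stays independent and symmetric. Feige [10] proposed, for cliques, to keep only the randomness of the *location*, and asked what can then be done efficiently.

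We address this question for submatrix localization. *How strong must a randomly located block be if it is to be found efficiently in an arbitrary bounded background?* The background may contain blocks exactly like the planted one, so the algorithm has to be allowed to output a list.

There are two obstacles. First, the spectrum only confines $x$ to a subspace of polynomial dimension, and the adversary chooses the rest of that subspace. Second, the sharpest methods for finding a sparse vector in a subspace use higher moments of its Gaussian part, and here those moments are arbitrary.

Our algorithm uses the fact that a random location is nearly orthogonal to any structure fixed in advance. A quadratic form determined by the background is therefore small at the signal, and directions on which it is large can be cut away. We apply such cuts repeatedly to a space of matrices that nearly contains the rank-one signal, and halve its dimension in each round. The result is exact list recovery in polynomial time whenever $\lambda^3k^2\ge Cn\log^{16}n$ (Theorem 1). We know of no earlier polynomial-time guarantee for this problem when $\lambda$ is polynomially small.

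We complement this with a reduction showing that the problem is hard when $\lambda^3k^2\le n^{1-\gamma}$ (Theorem 7). The lower bound is conditional on a planted vector hypothesis, while the algorithmic result is unconditional. The exponent in the running time is a large absolute constant, and we have not optimized it or the logarithmic factors.

**Paper Organization**: Section 2 reviews earlier work. Section 3 gives the algorithm and its guarantees, and Section 4 gives the lower bound. The appendices contain all proofs.

## 2 Related Works

**Submatrix Localization**: For independent noise, convex and message passing methods reach the spectral threshold [5, 14], and [20] gives a matching low-degree lower bound. The oblivious outlier results for PCA and sparse PCA in [8, 9] allow unbounded noise but require independent symmetric entries. Our assumption is incomparable: the entries are bounded but have no distribution.

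**Semirandom Models**: In the Feige–Kilian model [11] the edges leaving a planted clique are random. Without monotone deletions, cliques of size $\sqrt n\,\mathrm{polylog}(n)$ can be list-recovered in that model [4, 13]. Overlapping cliques in random intersection graphs are recovered in [12].

The closest work to ours is by Agrimonti, Bressan and d'Orsi [1]. They plant a clique of size $cn$ at random in an arbitrary graph of maximum degree at most $(1-p)n$. For fixed $p$ they find a clique of size $(c/3)^{O(1/c)}n$. Planting a clique is not an additive change, so neither model contains the other. Our guarantee is exact, and it covers sublinear blocks and vanishing signals.

**Planted Vectors and Tensors**: Finding a sparse vector planted in a Gaussian subspace is studied in [3, 6, 15, 18]. Moment methods for separating independent subspaces appear in [24]. We borrow two ideas from tensor decomposition. One is to work with an operator on matrices built from third moments [15]. The other is to round using Gaussian contractions of small spectral norm [17, 19]. Our last phase calls the robust mean estimator of [21]. Our reduction hides the signal in a planted eigenspace, as in [2], and our low-degree computation follows [18].

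## 3 Submatrix Localization with Arbitrary Noise

**Problem Formulation and Notation**: An adversary fixes a symmetric matrix $Z\in[-1,1]^{n\times n}$. Labels $x_1,\dots,x_n$ are then drawn independently from Bernoulli$(q)$, where $q=k/n$. We know $k$ and $\lambda\in(0,1]$, and observe
$$Y_{ij}=\lambda x_ix_j+Z_{ij},\qquad i\ne j. \tag{1}$$
The goal is to output a list containing $K=\{i:x_i=1\}$. A random $Z$ independent of $x$ is covered by conditioning on it.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The entrywise product is $\circ$, the orthogonal projector onto $E$ is $\Pi_E$, and $\|y\|_D^2=y^\top Dy$. The space of symmetric matrices with range in $E$ is $\mathrm{Sym}(E)$, with the Frobenius inner product.

Let $\ell=\lceil\log_2n\rceil$. The algorithm draws uniformly random disjoint *blocks* $O,O',L,I_0,J_0,\dots,I_\ell,J_\ell$ of size $N=\lfloor n/(2\ell+5)\rfloor$. Put
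$$\kappa=q(1-q)N,\quad \theta=\lambda\kappa,\quad m=N^2/\theta^2,\quad \beta=\lambda N/m,\quad \eta=\ell^2m/N .$$
Here $\theta$ is the singular value of the signal between two blocks, and the noise can have $O(m)$ singular values of that size. We will often use
$$m\ge1,\qquad m/N=\lambda/\beta,\qquad N/\kappa=\lambda\sqrt m,\qquad \lambda^2\kappa=\beta\sqrt m. \tag{2}$$

For a block $I$, let $u_I$ be the restriction of $x$ to $I$, centered and scaled to unit length. Our first target is $e=u_O$. For a matrix $M$, let $\bar M_{IJ}$ be its $I\times J$ submatrix after centering both rows and columns.

For $I\ne O$, let $\Pi_I$ project onto the left singular vectors of $\bar Y_{IO}$ with singular values in $[\theta/2,2\theta]$. Let $E$ be the span of the right singular vectors of $\bar Y_{O'O}$ in the same range. Since $\|\bar Y_{IO}\|_F^2\le4N^2$, these spaces have dimension at most $16m$. The *feature matrix* of block $I$ is $\Phi_I=\bar Y_{IO}\Pi_E/\theta$.

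**Definition (Spread Subspace).** A subspace $S\subseteq\mathrm{Sym}(E)$ with orthonormal basis $(X_s)$ is *$d$-spread* if $\dim S\le d$ and $\sum_sX_s^2\preceq(d/\sqrt m)\,\mathrm{Id}$. The sum does not depend on the basis.

### 3.1 SLICE: An Ellipsoid Cutting Approach to Submatrix Localization

A positive definite matrix $D$ describes the ellipsoid $\{y:y^\top D^{-1}y\le1\}$. The following operation adds the constraint $y^\top Qy\le w$, up to a factor of two.

**Definition (Cut).** For $D\succ0$, $Q\succeq0$ and $w>0$, let $\mathrm{Cut}(D,Q,w)=(D^{-1}+Q/w)^{-1}$.

Suppose $S$ nearly contains $ee^\top$. Take unused blocks $I,J$ and form $H_s=\bar Y_{IJ}\circ(\Phi_IX_s\Phi_J^\top)$. Because the labels are skewed, $u_I^\top H_su_J/\lambda$ is nearly proportional to the coordinate $\langle X_s,ee^\top\rangle$. Ellipsoids around $u_I$ and $u_J$ therefore give an ellipsoid around $ee^\top$.

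Dividing by $\lambda$ enlarges this ellipsoid, and the cuts in $I$ and $J$ shrink it. The cuts win when $\beta\gg1$, which is the condition $\lambda^3k^2\gg n$ up to logarithms.

**Algorithm 1: Enclose$(S,d,I,J)$**

1. Take an orthonormal basis $(X_s)$ of $S$ and set $H_s=\bar Y_{IJ}\circ(\Phi_IX_s\Phi_J^\top)$.
2. Set $w_1=\ell^2\lambda d/m$ and $w_2=\lambda^2+\ell^4\lambda d/N$.
3. Set $D_{I,0}=\Pi_I+\eta\,\mathrm{Id}$, $\;Q_{I,1}=\sum_sH_sH_s^\top$ and $D_{I,1}=\mathrm{Cut}(D_{I,0},Q_{I,1},w_1)$. Do the same for $J$, with $H_s^\top$ in place of $H_s$.
4. Set $Q_{I,2}=\sum_sH_sD_{J,1}H_s^\top$ and $D_{I,2}=\mathrm{Cut}(D_{I,1},Q_{I,2},w_2)$. Do the same for $J$.
5. Set $A_s=\lambda^{-1}D_{I,2}^{1/2}H_sD_{J,2}^{1/2}$. Return the linear map $\mathcal A(\Xi)=\sum_s\langle A_s,\Xi\rangle X_s$.

For a linear map $\mathcal B$, let $\mathrm{top}(\mathcal B)$ be the span of its left singular vectors with singular values at least $\ell^{-2}$. The constants $C_0,C_1,C_2,c_1,\epsilon_*$ below are absolute and are fixed in the proofs.

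**Algorithm 2: SLICE** (Submatrix Localization by Iterated Cutting of Ellipsoids)

1. Set $U=\{0\}$ and $S=\mathrm{Sym}(E)$. Let $T\ge0$ be the least integer with $2^T\ell^5m\ge(16m)^2$.
2. For $t=0,\dots,T$, with $d=2^{T-t}\ell^5m$:
   - *Peel.* Add to $U$ the eigenvectors of $\sum_sX_s^2$ with eigenvalues above $d/(\ell^4\sqrt m)$, where $(X_s)$ is an orthonormal basis of $S$. Let $P$ project onto $E\cap U^\perp$. Replace $S$ by $\mathrm{top}$ of the map $X\mapsto PXP$ restricted to $S$.
   - *Shrink.* If $t<T$, replace $S$ by $\mathrm{top}(\text{Enclose}(S,d,I_t,J_t))$.
3. Let $S^*=S\oplus\mathrm{Sym}(U)$ and $\mathcal A=\text{Enclose}(S^*,\ell^{11}m,I_T,J_T)$. Let $\mathcal W$ be the image under $\mathcal A$ of the nuclear norm ball of radius $C_0$.
4. Repeat $n^{C_2}$ times. Draw a standard Gaussian $g\in S^*$ and project $c_1g/\sqrt\ell$ onto $\mathcal W$. Let $yy^\top$ and $y'y'^\top$ be the best approximations of this form to its components on $U$ and on $E\cap U^\perp$. Record the normalized vectors $\pm y\pm y'$ as *candidates*.
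5. For each candidate $\hat e$, run the following for $j=0,\dots,\ell$, with $\epsilon_j=2^{-j}\epsilon_*+\ell\eta$.
   - Set $\hat K=\{i\in L:(\Phi_L\hat e)_i>1/(2\sqrt\kappa)\}$.
   - Replace $\hat e$ by the normalized robust mean (Fact 3) of the rows of $\Phi_L$ in $\hat K$. Use outlier fraction $2C_1\epsilon_j$ and variance bound $C_1(q+\eta)/\kappa$.
6. For each candidate, let $\hat x$ indicate the last $\hat K$. Give $j\notin L$ the label $1$ if $\sum_{i\in L}Y_{ji}(\hat x_i-q)>\theta/2$, and $0$ otherwise. Relabel $L$ by the same rule, using block $O$ and its new labels. Output the resulting set.

A candidate is discarded if any step is undefined for it. We treat singular value decompositions and semidefinite programs as polynomial-time primitives.

### 3.2 Convergence and Recovery Guarantees

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $k\le cn$, $\lambda\le1$ and $\lambda^3k^2\ge Cn\log^{16}n$. For every symmetric $Z\in[-1,1]^{n\times n}$, SLICE runs in time $n^{O(1)}$, and its output list contains $K$ with probability $1-O(1/\log n)$.*

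For example, let $Y$ be a sum of $R$ independent random blocks of height one. Fix one of them, subtract the mean of the others, and divide by a large multiple of $q\sqrt{R\ell}+\ell$. By Bernstein's inequality this gives an instance of (1) with high probability. So for $k\ge\sqrt n\,\mathrm{polylog}(n)$, any given block is found among as many as $(n^2/k)^{2/3}/\mathrm{polylog}(n)$ overlapping ones.

For the rest of this section we assume that $n$ is large, $q\le\min(c,1/100)$ and $\beta\ge\ell^{15}$. These follow from the hypotheses of the theorem. The analysis has a coarse phase, which produces a candidate within a small constant distance of $e$, and a fine phase, which removes all remaining errors.

The first lemma records what the spectrum provides. Let $\Psi_I=\bar Z_{IO}\Pi_E/\theta$ be the noise part of $\Phi_I$.

**Lemma 2.** *There is an event $\mathcal G$ of probability $1-O(1/\ell)$ on which $\|e-\Pi_Ee\|^2\le5\eta$ and, for every block $I\ne O$,*
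$$\|u_I-\Pi_Iu_I\|^2\le5\eta,\qquad \|\Psi_I\|\lesssim1,\qquad \|\Psi_Ie\|^2+\|\Psi_I^\top u_I\|^2\lesssim\eta .$$

**Coarse convergence**: A cut reduces the size of any quadratic form, however that form is aligned with the ellipsoid.

**Lemma 3.** *Let $D\preceq\Pi+\eta\,\mathrm{Id}$, where $\Pi$ is a projector of rank at most $p$. Then $D'=\mathrm{Cut}(D,Q,w)$ satisfies $D'\preceq D$, $\;D'^{1/2}QD'^{1/2}\preceq w\,\mathrm{Id}$, and $\operatorname{tr}(D'Q)\le pw+\eta\operatorname{tr}Q$.*

The main technical step is to show that the cuts keep the signal, even though they are computed from data that depend on it.

**Lemma 4.** *Let $m\le d\le\beta m^2$. Let $S$ be $d$-spread and computed without using the rows or columns in $I\cup J$. On $\mathcal G$, and outside a further event of probability $O(\ell^{-2})$, the output of Enclose$(S,d,I,J)$ satisfies:*

1. *$\|\mathcal A(\Xi)-\Pi_S(ee^\top)\|_F\le\ell^{-2}$ for some rank-one $\Xi$ with $\|\Xi\|_F\le C_0$;*
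2. *$\sum_s\|A_s\|_F^2\lesssim m+\ell^4d/\beta$;*
3. *$\sum_sA_sA_s^\top$ and $\sum_sA_s^\top A_s$ have norm at most $1+\ell^4d/(\beta m)$.*

Parts 1 and 2 halve the dimension until it is nearly $m$. Part 3 then shows that $\mathcal W$ has Gaussian width $O(\sqrt{\log n})$, so polynomially many random trials come near any given point of it. Write $\bar e=\Pi_Ee/\|\Pi_Ee\|$.

**Lemma 5.** *For every constant $\epsilon_*>0$, there are $c_1,C_2$ such that, with probability $1-O(1/\ell)$, some candidate satisfies $\|\hat e-\bar e\|^2\le\epsilon_*$.*

**Fine convergence**: Thresholding alone could keep a small decoy block attached to $K$. The robust mean limits the influence of such a block, and the error then decreases geometrically.

**Lemma 6.** *There are absolute constants $c,\epsilon_*,C_1$ such that, with probability $1-O(1/\ell)$, Steps 5 and 6 output exactly $K$ from every unit vector $\hat e\in E$ with $\|\hat e-\bar e\|^2\le\epsilon_*$.*

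Appendix A proves these lemmas and deduces Theorem 1.

## 4 A Matching Computational Lower Bound

**Problem Formulation and Notation**: In the *planted vector problem* $\mathrm{PV}(n,p,q)$ we observe $B\in\mathbb R^{n\times p}$. Under the null hypothesis, $B$ has independent standard Gaussian entries. Under the alternative,
$$B=\zeta h^\top+\Gamma(\mathrm{Id}-hh^\top),\qquad \zeta=\sqrt{1-n^{-6}}\,z+n^{-3}\xi,\qquad z=\frac{x-q\mathbf 1}{\sqrt{q(1-q)}} .$$
Here $h$ is a uniform unit vector, $\Gamma$ and $\xi$ are standard Gaussian, $x$ is as in (1), and all four are independent. The noise $\xi$ is included because lattice reduction solves noiseless problems of this type [7, 25].

Fix $\gamma>0$ and $n^{1/2+\gamma}\le k\le n/2$. Set $q=k/n$ and $p=\lceil(n^{1+\gamma/2}/q)^{2/3}\rceil$. The *advantage* of a test is the difference between its acceptance probabilities under the two hypotheses.

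**Hypothesis.** Every polynomial-time test for $\mathrm{PV}(n,p,q)$ has advantage $o(1)$.

**Theorem 7.** *Let $\lambda^3k^2\le n^{1-\gamma}$. Suppose a polynomial-time algorithm outputs a list containing $K$ with probability at least $1/2$, for every $Z$ in model (1). Then $\mathrm{PV}(n,p,q)$ has a polynomial-time test with advantage at least $1/2-o(1)$.*

Under the hypothesis, Theorems 1 and 7 locate the threshold at $\lambda=(n/k^2)^{1/3}n^{o(1)}$ for $n^{1/2+\gamma}\le k\le cn$. We cannot prove the hypothesis. The next result gives the standard low-degree evidence for it [16].

**Proposition 8.** *Let $\mathcal L^{\le r}$ be the projection of the likelihood ratio of $\mathrm{PV}(n,p,q)$ onto polynomials of degree at most $r$, in $L^2$ of the null distribution. If $r\le n^{\gamma/4}$, then $\|\mathcal L^{\le r}\|^2=1+o(1)$.*

Both results are proved in Appendix B.

## References

[1] F. Agrimonti, M. Bressan, T. d'Orsi. On finding randomly planted cliques in arbitrary graphs. arXiv:2505.06725, 2025.

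[2] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.

[3] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC, 2014.

[4] J. Błasiok, R.-D. Buhai, P. Kothari, D. Steurer. Semirandom planted clique and the restricted isometry property. FOCS, 2024.

[5] Y. Chen, J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. JMLR, 2016.

[6] L. Demanet, P. Hand. Scaling law for recovering the sparsest element in a subspace. Information and Inference, 2014.

[7] I. Diakonikolas, D. Kane. Non-Gaussian component analysis via lattice basis reduction. COLT, 2022.

[8] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. NeurIPS, 2021.

[9] T. d'Orsi, R. Nasser, G. Novikov, D. Steurer. Higher degree sum-of-squares relaxations robust against oblivious outliers. SODA, 2023.

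[10] U. Feige. Introduction to semi-random models. In *Beyond the Worst-Case Analysis of Algorithms*, Cambridge University Press, 2020.

[11] U. Feige, J. Kilian. Heuristics for semirandom graph problems. JCSS, 2001.

[12] A. Göbel, J. Ruff, L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376, 2025.

[13] V. Guruswami, H.-P. Wang. Semirandom planted clique via 1-norm isometry property. arXiv:2506.17916, 2025.

[14] B. Hajek, Y. Wu, J. Xu. Submatrix localization via message passing. JMLR, 2018.

[15] S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. STOC, 2016.

[16] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

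[17] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.

[18] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

[19] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.

[20] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Annals of Statistics, 2022.

[21] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

[22] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. Advances in Adaptive Data Analysis, 2011.

[23] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

[24] S. Vempala, Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329, 2011.

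[25] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.

## A Supplementary Material for SLICE

### A.1 Main Result

**Proof of Theorem 1.** We have $\beta=\lambda^3q^2(1-q)^2N\gtrsim\lambda^3k^2/(n\ell)$. For large $C$ this gives $\beta\ge\ell^{15}$ and forces $n$ to be large. Choose $c,\epsilon_*,C_1$ by Lemma 6, and then $c_1,C_2$ by Lemma 5. With probability $1-O(1/\ell)$, some candidate meets the condition of Lemma 6 and yields $K$.

There are polynomially many candidates, and all matrices have polynomial size. Projection onto $\mathcal W$ is a semidefinite program. The running time is therefore polynomial. ∎

### A.2 Background and Spectral Guarantees

**Fact 1** (matrix Chernoff, [22, Theorem 2.2]). *Let $M$ be the sum of $s\ge\ell^2$ matrices sampled uniformly without replacement from a family of positive semidefinite matrices of order at most $n$ and norm at most $R$. With probability at least $1-n^{-3}$,*
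$$\tfrac12\mathbb EM-CR\ell\,\mathrm{Id}\preceq M\preceq2\,\mathbb EM+CR\ell\,\mathrm{Id}.$$

This form follows by adding $(CR\ell/s)\mathrm{Id}$ to each matrix and conjugating by $(\mathbb EM+CR\ell\,\mathrm{Id})^{-1/2}$. The resulting sum has mean $\mathrm{Id}$, and its terms have norm at most $1/(C\ell)+1/s$.

**Fact 2** ([23, Theorem 4.1.1]). *Let $A_s$ be $N\times N$ matrices such that $\sum A_sA_s^\top$ and $\sum A_s^\top A_s$ have norm at most $\nu$. For independent standard Gaussians $g_s$, we have $\mathbb E\|\sum g_sA_s\|\le\sqrt{2\nu\log(2N)}$.*

**Fact 3** (robust mean estimation, [21]). *Suppose a finite set of points has a subset containing at least a $1-\alpha$ fraction of them, where $\alpha\le1/4$, whose empirical covariance is at most $\sigma^2\mathrm{Id}$. Given $\alpha$ and $\sigma$, a polynomial-time algorithm returns a point within $O(\sigma\sqrt\alpha)$ of the mean of that subset.*

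Let $q_I=|K\cap I|/N$ and $\kappa_I=Nq_I(1-q_I)$. Call the blocks and their counts *regular* if $q_I\in[0.995q,1.005q]$ for every block and
$$\|\bar Z_{IO}y\|^2\le4\|\bar Z_{O'O}y\|^2+CN\ell\|y\|^2\qquad\text{for all }y\text{ and all }I\ne O. \tag{3}$$

Regularity holds with probability $1-O(1/n)$. For the counts this is Chernoff's bound, since $\kappa\ge\ell^{15}$ by (2).

For (3), condition on $O$. For $i\notin O$, let $z_i$ be row $i$ of $Z$, restricted to $O$ and centered. Let $\bar z$ be the average of all these vectors and $\bar z_I$ their average over $I$. Then
$$\bar Z_{IO}^\top\bar Z_{IO}=\sum_{i\in I}(z_i-\bar z)(z_i-\bar z)^\top-N(\bar z_I-\bar z)(\bar z_I-\bar z)^\top .$$
Hoeffding's inequality in each coordinate bounds the norm of the last term by $O(N\ell)$. The sum has the same expectation for every block. Fact 1 with $R=O(N)$, applied to $I$ and to $O'$, now gives (3).

From here on we condition on regular blocks and counts. The vectors $u_I$ are then independent. Each is a uniformly random arrangement of the two values
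$$u_+=(1-q_I)/\sqrt{\kappa_I},\qquad u_-=-q_I/\sqrt{\kappa_I}.$$
Put $\tau_I=u_++u_-$. Both $\tau_I$ and $\|u_I\|_\infty$ are of order $\kappa^{-1/2}$. Since $u_+u_-=-1/N$, and by permutation symmetry,
$$u_I\circ u_I=\tau_Iu_I+\mathbf 1/N,\qquad \mathbb E\,u_Iu_I^\top=\frac{\mathrm{Id}-\mathbf 1\mathbf 1^\top/N}{N-1}. \tag{4}$$

We also have
$$\bar Y_{IJ}=\bar Z_{IJ}+\theta_{IJ}u_Iu_J^\top,\qquad \Phi_I=\Psi_I+u_Ia_I^\top,$$
where $\theta_{IJ}=\lambda\sqrt{\kappa_I\kappa_J}\in[0.99\theta,1.01\theta]$ and $a_I=(\theta_{IO}/\theta)\Pi_Ee$. The entries of $\bar Z_{IJ}$ and $\bar Y_{IJ}$ are at most $4$ and $5$ in magnitude. Each row of $\Psi_I$ thus has squared norm at most $16m/N$.

By the definition of $E$, $\|\bar Z_{O'O}\Pi_E\|\le3.01\theta$. Together with (3) and $N\ell\le\theta^2$, this gives, for every arrangement of the labels,
$$\|\Psi_I\|\lesssim1,\qquad\|\Phi_I\|\lesssim1. \tag{5}$$

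**Proof of Lemma 2.** By (4), $\|\bar Z_{IO}e\|^2+\|\bar Z_{IO}^\top u_I\|^2$ has expectation $O(N)$. Let $\mathcal G$ be the event that regularity holds and this sum is at most $\ell^2N=\eta\theta^2$ for all $I\ne O$. Markov's inequality over the $O(\ell)$ blocks gives $\mathbb P(\mathcal G)=1-O(1/\ell)$. The bound on $\Psi_I^\top u_I$ is immediate.

On $\mathcal G$, the vector $(u_I,e)$ is an approximate eigenvector of
$$\begin{pmatrix}0&\bar Y_{IO}\\ \bar Y_{IO}^\top&0\end{pmatrix},$$
with eigenvalue $\theta_{IO}$ and squared residual at most $\eta\theta^2$. Eigenvalues outside $[\theta/2,2\theta]$ are at least $0.49\theta$ away from $\theta_{IO}$. So the component of $(u_I,e)$ on them has squared norm at most $5\eta$. This proves both distance bounds.

Finally, $\bar Y_{O'O}\Pi_E=\Pi_{O'}\bar Y_{O'O}$ gives
$$\bar Z_{O'O}\Pi_Ee=\Pi_{O'}\bar Z_{O'O}e+\theta_{O'O}\big(\Pi_{O'}u_{O'}-\|\Pi_Ee\|^2u_{O'}\big).$$
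This vector has norm $O(\sqrt\eta\,\theta)$. Applying (3) with $y=\Pi_Ee$ gives $\|\Psi_Ie\|^2\lesssim\eta$. ∎

### A.3 Analysis of the Cuts

**Proof of Lemma 3.** The first two claims follow from $D'^{-1}\succeq D^{-1}$ and $D'^{-1}\succeq Q/w$. They show that $M=Q^{1/2}D'Q^{1/2}$ satisfies both $M\preceq w\,\mathrm{Id}$ and $M\preceq Q^{1/2}\Pi Q^{1/2}+\eta Q$. Bound the trace of $M$ using the first inequality on the range of $Q^{1/2}\Pi Q^{1/2}$, and the second on its orthogonal complement. ∎

**Proof of Lemma 4.** Condition also on the labels outside $I\cup J$, which fixes $e,E,S$. All expectations below are over the independent vectors $u=u_I$ and $v=u_J$. We do not condition on $\mathcal G$.

Write $\tau=\tau_I$, $\tau'=\tau_J$, $\vartheta=\theta_{IJ}$ and $G=\bar Z_{IJ}$. Define the fixed quantities
$$F_s=\Psi_IX_s\Psi_J^\top,\quad l_s=\Psi_IX_sa_J,\quad r_s=\Psi_JX_sa_I,\quad c_s=a_I^\top X_sa_J .$$
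Then
$$H_s=(G+\vartheta uv^\top)\circ(F_s+l_sv^\top+ur_s^\top+c_suv^\top). \tag{6}$$
The vectors $l_s,r_s$, and all rows and columns of $G$ and $F_s$, sum to zero.

Bessel's inequality gives $\sum_sX_s^2\preceq(\dim E)\,\mathrm{Id}$ and bounds $\sum_sc_s^2$. With (5) and the spread property we obtain
$$\sum_s\|F_s\|_F^2\lesssim d,\qquad \sum_s(\|l_s\|^2+\|r_s\|^2)\lesssim\min\{d/\sqrt m,\;m\},\qquad \sum_sc_s^2\lesssim1. \tag{7}$$

*Step 1: Parts 2 and 3.* By (5), $\operatorname{tr}Q_{J,1}=\sum_s\|H_s\|_F^2\lesssim d$. Lemma 3 and $\eta\le\lambda$ give
$$\operatorname{tr}Q_{I,2}=\operatorname{tr}(D_{J,1}Q_{J,1})\lesssim mw_1+\eta d\lesssim\ell^2\lambda d .$$
Since $D_{J,2}\preceq D_{J,1}$,
$$\sum_sA_sA_s^\top\preceq\lambda^{-2}D_{I,2}^{1/2}Q_{I,2}D_{I,2}^{1/2}.$$
By Lemma 3 and (2), the right side has norm at most $w_2/\lambda^2=1+\ell^4d/(\beta m)$. Its trace is
$$\lesssim\lambda^{-2}(mw_2+\eta\ell^2\lambda d)\lesssim m+\ell^4d/\beta .$$
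The bound on $\sum_sA_s^\top A_s$ is symmetric.

*Step 2: the signal coordinates.* Let $\rho=\vartheta\tau\tau'$, which is of order $\lambda$. Expand (6), substitute the first identity in (4), and use the zero sums. This gives
$$u^\top H_sv=\rho\big(c_s+\langle u,l_s\rangle+\langle v,r_s\rangle\big)+u^\top M_sv,$$
where
$$M_s=G\circ F_s+\tau'\operatorname{diag}(l_s)G+\tau G\operatorname{diag}(r_s)+\tau\tau'c_sG+\rho F_s .$$
By (7) and (2),
$$\sum_s\|M_s\|_F^2\lesssim d+\frac N\kappa\cdot\frac d{\sqrt m}+\frac{N^2}{\kappa^2}=d+\lambda d+\lambda^2m\lesssim d .$$
Using (4) and $d\le\beta m^2$,
$$\mathbb E\sum_s\big(u^\top H_sv/\rho-c_s\big)^2\lesssim\frac mN+\frac d{\lambda^2N^2}\lesssim\frac1\beta. \tag{8}$$

*Step 3: the first cut keeps $u$.* Put $F_s'=F_s+l_sv^\top$ and $r_s'=r_s+c_sv$. Let $H_s^-$ be the matrix (6) with $u$ replaced by $u_-\mathbf 1$. It does not depend on $u$, and it agrees with $H_s$ in every row $i\notin K$. Explicitly,
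$$H_s^-=G^-\circ(\Phi^-X_s\Phi_J^\top),\qquad G^-=G+\vartheta u_-\mathbf 1v^\top,\qquad \Phi^-=\Psi_I+u_-\mathbf 1a_I^\top .$$
The entries of $G^-$ are at most $5$ in magnitude. Since $Nu_-^2\le1$, we have $\|\Phi^-\|\lesssim1$, and the rows $\phi_i^-$ of $\Phi^-$ satisfy $\|\phi_i^-\|^2\lesssim m/N$. In particular $\sum_s\|H_s^-\|_F^2\lesssim d$.

Expanding as in Step 2,
$$\begin{aligned}
H_s^\top u&=(G\circ F_s')^\top u+\tau\,r_s'\circ(G^\top u)+\vartheta\tau\,v\circ(F_s'^\top u)+\vartheta\tau\,v\circ r_s',\\
(H_s^-)^\top u&=(G\circ F_s')^\top u+u_-\,r_s'\circ(G^\top u)+\vartheta u_-\,v\circ(F_s'^\top u).
\end{aligned}$$
Since $\tau-u_-=u_+$, it follows that $H_s^\top u=T_{1s}+\dots+T_{5s}$, where
$$\begin{gathered}
T_{1s}=(H_s^-)^\top u,\qquad T_{2s}=u_+\,r_s'\circ(G^\top u),\qquad T_{3s}=\vartheta u_+\,v\circ(F_s'^\top u),\\
T_{4s}=\vartheta\tau\,v\circ r_s,\qquad T_{5s}=\vartheta\tau c_s\,v\circ v .
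\end{gathered}$$

By (4), each coordinate of $G^\top u$ has second moment $O(1)$, and $\mathbb Ev_j^2=1/N$. Also $\vartheta u_+\|v\|_\infty\lesssim\lambda$ and $\vartheta^2\tau^2\lesssim\lambda^2\kappa$. With (7) and (2), these give
$$\begin{aligned}
\mathbb E\sum_s\|T_{1s}\|^2&\lesssim\frac dN, &\qquad \mathbb E\sum_s\|T_{2s}\|^2&\lesssim\frac d{\kappa\sqrt m}=\frac{\lambda d}N,\\
\mathbb E\sum_s\|T_{3s}\|^2&\lesssim\frac{\lambda^2d}N, & \mathbb E\sum_s\|T_{4s}\|^2&\lesssim\frac{\lambda^2\kappa d}{N\sqrt m}=\frac{\lambda d}m .
\end{aligned}\tag{9}$$
Moreover $\sum_s\|T_{5s}\|^2\lesssim\lambda^2$ always. Each of the five bounds is $O(\lambda d/m)$. By Markov's inequality, $u^\top Q_{I,1}u\le w_1$ with probability $1-O(\ell^{-2})$.

*Step 4: the second cut keeps $u$.* We must bound $u^\top Q_{I,2}u=\sum_s\|H_s^\top u\|^2_{D_{J,1}}$. Since $D_{J,1}\preceq D_{J,0}\preceq2\,\mathrm{Id}$, the bounds above suffice for $T_2,T_3,T_5$. The terms $T_1$ and $T_4$ need more.

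For $T_1$, we first remove the dependence of $D_{J,1}$ on $u$. Fix $v$. Let $h_{si}$ be row $i$ of $H_s^-$, and put
$$R_i=\sum_sh_{si}h_{si}^\top,\qquad Q^-=\sum_{i\in I}R_i .$$
For a unit vector $y$, with $G_i^-$ the $i$th row of $G^-$, Bessel's inequality gives
$$y^\top R_iy=\sum_s\big((\phi_i^-)^\top X_s\Phi_J^\top(G_i^-\circ y)\big)^2\le\|\phi_i^-\|^2\,\|\Phi_J^\top(G_i^-\circ y)\|^2\lesssim m/N .$$

The set $I\setminus K$ is a uniformly random subset of $I$ of size at least $0.98N$. Also $\ell m/N=o(w_1)$. By Fact 1, with probability at least $1-n^{-3}$,
$$Q_{J,1}\succeq\sum_{i\in I\setminus K}R_i\succeq\tfrac13Q^--\tfrac14w_1\mathrm{Id}.$$
As $D_{J,0}^{-1}\succeq\frac12\mathrm{Id}$, this implies $D_{J,1}\preceq3D^-$, where $D^-=\mathrm{Cut}(D_{J,0},Q^-,w_1)$. The matrix $D^-$ does not depend on $u$. So (4) and Lemma 3 give
$$\mathbb E\sum_s\|T_{1s}\|_{D^-}^2\le\frac{\mathbb E\operatorname{tr}(D^-Q^-)}{N-1}\lesssim\frac{mw_1+\eta d}N\lesssim\frac{\ell^2\lambda d}N .$$

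For $T_4$, use $\Pi_J\preceq4\bar Y_{JO}\bar Y_{JO}^\top/\theta^2$. For every $y$ it gives
$$\|y\|_{D_{J,0}}^2\lesssim\theta^{-2}\|\bar Z_{JO}^\top y\|^2+\langle v,y\rangle^2+\eta\|y\|^2 .$$
Take $y=v\circ r_s$, so that $\langle v,y\rangle=\tau'\langle v,r_s\rangle$. By (4), the three terms have expectations at most a constant times $\|r_s\|^2$ multiplied by $\theta^{-2}$, $1/(\kappa N)$ and $\eta/N$, respectively. Each of these factors is at most $\eta/N$. Hence
$$\mathbb E\sum_s\|T_{4s}\|^2_{D_{J,0}}\lesssim\eta\cdot\frac{\lambda d}m=\frac{\ell^2\lambda d}N .$$

Markov's inequality now gives $u^\top Q_{I,2}u\lesssim\lambda^2+\ell^4\lambda d/N=w_2$ with probability $1-O(\ell^{-2})$.

*Step 5: Part 1.* On $\mathcal G$ we have $u^\top D_{I,0}^{-1}u\le6$. With Steps 3 and 4, this gives $u^\top D_{I,2}^{-1}u\lesssim1$. By symmetry $v^\top D_{J,2}^{-1}v\lesssim1$.

Let $\chi=\theta_{IO}\theta_{JO}/\theta^2$, so that $c_s=\chi\langle X_s,ee^\top\rangle$. Define
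$$\Xi=\frac{\lambda}{\rho\chi}\,D_{I,2}^{-1/2}uv^\top D_{J,2}^{-1/2}.$$
Its norm is at most an absolute constant $C_0$, and $\langle A_s,\Xi\rangle=u^\top H_sv/(\rho\chi)$. By (8) and Markov's inequality, with probability $1-O(\ell^{-2})$,
$$\|\mathcal A(\Xi)-\Pi_S(ee^\top)\|_F^2\le\ell^2/\beta\le\ell^{-4}.\qquad∎$$

### A.4 Coarse Convergence Analysis

**Proof of Lemma 5.** We have $T\le\ell$, and every value of $d$ used lies in $[m,\beta m^2]$. Each call to Enclose uses new blocks. So Lemma 4 holds in all calls with probability $1-O(1/\ell)$, once we check that the subspaces are spread.

Let $\omega=(Pe)(Pe)^\top$, where $P$ projects onto the current $E\cap U^\perp$. We claim that at the start of round $t$,
$$S\subseteq\mathrm{Sym}(E\cap U^\perp),\qquad \dim S\le d,\qquad \operatorname{dist}(\omega,S)\le(C_0+2)\,t\,\ell^{-2}.$$
This holds for $t=0$.

*Peeling.* The matrix $\sum_sX_s^2$ has trace at most $d$, so at most $\ell^4\sqrt m$ dimensions are added to $U$. Take $(X_s)$ to be right singular vectors of $X\mapsto PXP$, with singular values $\sigma_s$. The new orthonormal basis consists of the matrices $PX_sP/\sigma_s$ with $\sigma_s\ge\ell^{-2}$. Their squares sum to at most
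$$\ell^4P\Big(\sum_sX_s^2\Big)P\preceq(d/\sqrt m)\,\mathrm{Id},$$
so the new subspace is $d$-spread.

The map $X\mapsto PXP$ is a contraction that sends the old $\omega$ to the new one. Dropping its small singular values increases the distance by at most $\ell^{-2}$.

*Shrinking.* Here $\Pi_S(ee^\top)=\Pi_S\omega$. By Part 1 of Lemma 4, this point is within $(C_0+1)\ell^{-2}$ of $\mathrm{top}(\mathcal A)$. By Part 2,
$$\dim\mathrm{top}(\mathcal A)\lesssim\ell^4m+\ell^8d/\beta .$$
This is at most $d/2$ for large $n$, since $d\ge2\ell^5m$. The claim follows.

After the loop, $\dim U\le2\ell^5\sqrt m$ and $S$ is $\ell^5m$-spread. Hence $S^*$ is $\ell^{11}m$-spread. By Part 1 of Lemma 4, there is $\omega^\circ\in\mathcal W$ with
$$\|\omega^\circ-(Pe)(Pe)^\top-(\Pi_Ue)(\Pi_Ue)^\top\|_F=O(1/\ell). \tag{10}$$
By Part 3 and Fact 2 with $\nu=2$,
$$\mathbb E\sup_{X\in\mathcal W}\langle g,X\rangle=C_0\,\mathbb E\Big\|\sum_sg_sA_s\Big\|\lesssim\sqrt\ell .$$

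*Sampling.* Let $\sigma=c_1/\sqrt\ell$. Suppose first that we projected $\omega^\circ+\sigma g$ onto the convex set $\mathcal W$. The projection $\hat\omega$ would satisfy
$$\|\hat\omega-\omega^\circ\|_F^2\le\sigma\langle g,\hat\omega-\omega^\circ\rangle,$$
and the right side has expectation $O(c_1)$. Given a constant $\delta>0$, choose $c_1$ so that $\|\hat\omega-\omega^\circ\|_F\le\delta$ with probability at least $1/2$.

The algorithm projects $\sigma g$ instead. The likelihood ratio between the two Gaussians has second moment $\exp(\|\omega^\circ\|_F^2/\sigma^2)\le\exp(4\ell/c_1^2)$. By Cauchy–Schwarz, each trial lands within $\delta$ of $\omega^\circ$ with probability at least $\frac14\exp(-4\ell/c_1^2)$. For large $C_2$, some trial does so with probability at least $1-1/n$.

In that trial, (10) shows that $yy^\top$ and $y'y'^\top$ are within $4\delta$ of $(\Pi_Ue)(\Pi_Ue)^\top$ and $(Pe)(Pe)^\top$. For any vectors $a,b$,
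$$\min_\pm\|a\pm b\|^2\le\|a-b\|\,\|a+b\|\le\sqrt2\,\|aa^\top-bb^\top\|_F .$$
So one of $\pm y\pm y'$ is within $O(\sqrt\delta)$ of $\Pi_Ee$. Taking $\delta$ to be a small multiple of $\epsilon_*$ completes the proof. ∎

### A.5 Fine Convergence Analysis

**Proof of Lemma 6.** Write $K_L=K\cap L$, $u=u_L$ and $a=a_L$. The rows of $\Phi_L$ are $\psi_i+u_ia$, where $\psi_i$ are the rows of $\Psi_L$. On $\mathcal G$, $a=\|a\|\bar e$ with $\|a\|\ge0.98$.

By Fact 1 and (5), with probability at least $1-n^{-3}$,
$$\Big\|\frac1{|K_L|}\sum_{i\in K_L}\psi_i\psi_i^\top\Big\|\lesssim\frac1N+\frac{\ell m}{N\kappa}\lesssim\frac{q+\eta}\kappa. \tag{11}$$
Also $\sum_{i\in K_L}\psi_i=\sqrt{\kappa_L}\,\Psi_L^\top u$. By Lemma 2, the mean of the $\psi_i$ over $K_L$ has squared norm $O(\eta/\kappa)$. Given these bounds, the analysis of Step 5 is deterministic.

Suppose $\|\hat e-\bar e\|^2\le\epsilon_j\le1/100$. We have $\Phi_L\hat e=\langle a,\hat e\rangle u+\Psi_L\hat e$. The first term is at least $3/(4\sqrt\kappa)$ on $K_L$ and negative elsewhere. Each misclassified index therefore has $|(\Psi_L\hat e)_i|\ge1/(4\sqrt\kappa)$. By Lemma 2 and $\eta\le\epsilon_j$,
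$$|\hat K\triangle K_L|\le16\kappa\|\Psi_L\hat e\|^2\le C_1\epsilon_j\kappa \tag{12}$$
for an absolute constant $C_1\ge1$. We take $C_1$ to be at least twice the constant in (11), and set $\epsilon_*=1/(200C_1)$.

With $\alpha=2C_1\epsilon_j$, the set $\hat K\cap K_L$ makes up at least a $1-\alpha$ fraction of both $\hat K$ and $K_L$. By (11), its rows have covariance at most $C_1(q+\eta)/\kappa$. By (11) and Cauchy–Schwarz, their mean is within squared distance $O(\alpha(q+\eta)/\kappa)$ of the mean over $K_L$. Fact 3 thus returns $\hat\mu$ with
$$\kappa\,\|\hat\mu-u_+a\|^2\lesssim q\epsilon_j+\eta .$$

Since $u_+\|a\|\gtrsim\kappa^{-1/2}$, the normalized vector has squared distance $O(q\epsilon_j+\eta)$ from $\bar e$. This is at most $\epsilon_{j+1}$ when $q\le c$ and $c$ is small enough.

By induction, (12) holds at $j=\ell$, where $\epsilon_\ell\le2\ell\eta$. Using (2),
$$|\hat K\triangle K_L|\lesssim\ell\eta\kappa=\ell^3\theta/\beta=o(\theta).$$

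For $j\notin L$, the statistic in Step 6 equals
$$\lambda x_j(1-q)|K_L|+\sum_{i\in L}Z_{ji}(x_i-q)+O(|\hat K\triangle K_L|).$$
The first term is $(1\pm0.005)\theta x_j$. Under the original independent labels, Bernstein's inequality bounds the second term by $O(\sqrt{\kappa\ell})$ for all $j$, with probability $1-O(1/n)$. This is $o(\theta)$ because $\lambda^2\kappa\ge\beta$.

So every label outside $L$ is correct. The same argument, using the correct labels of $O$, gives the correct labels on $L$. ∎

## B Supplementary Material for the Lower Bound

### B.1 The Reduction

**Proof of Theorem 7.** The assumptions give $p=O(n^{1-\gamma/3})$ and
$$\lambda q\sqrt p\lesssim(\lambda^3k^2/n)^{1/3}n^{\gamma/6}\le n^{-\gamma/6}.$$

Let $b$ be the first standard basis vector of $\mathbb R^p$, and let $\chi=\lambda q(1-q)$. Let $\Omega$ be symmetric with independent standard Gaussian entries above the diagonal. For each $t\in n^{-3}\mathbb Z$ with $|t|\le\ell\sqrt p$, run the assumed algorithm, up to its time bound, on the off-diagonal entries of
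$$Y^{(t)}=\chi\big[(B+t\mathbf 1b^\top)(B+t\mathbf 1b^\top)^\top-t^2\mathbf 1\mathbf 1^\top\big]+\Omega/\ell .$$
Accept if some output set, with indicator $\hat x$, has $\hat x-q\mathbf 1$ within distance $\|\hat x-q\mathbf 1\|/n$ of the column span of $B$.

*Null hypothesis.* The span is a uniformly random subspace of dimension $p\le n/2$. The squared distance of a fixed unit vector from it is distributed as $\sum_{i>p}g_i^2/\|g\|^2$, for a standard Gaussian $g\in\mathbb R^n$. For this to be at most $n^{-2}$, either $\|g\|^2>100n$, or $|g_i|\le10/\sqrt n$ for all $i>p$. These events have total probability at most $4^{-n}$ for large $n$. A union bound over all $\hat x\in\{0,1\}^n$ shows that the test accepts with probability $o(1)$.

*Alternative hypothesis.* With probability $1-o(1)$, $|h_1|\ge1/(\ell\sqrt p)$. There is then a grid point $t$, depending only on $h$, with $|th_1-\sqrt{q/(1-q)}|\le n^{-3}$. Put $P=\mathrm{Id}-hh^\top$. Then
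$$Y^{(t)}=\chi(\zeta+th_1\mathbf 1)(\zeta+th_1\mathbf 1)^\top+Z,$$
where
$$Z=\chi\big[(\Gamma+t\mathbf 1b^\top)P(\Gamma+t\mathbf 1b^\top)^\top-t^2\mathbf 1\mathbf 1^\top\big]+\Omega/\ell .$$

The matrix $Z$ is independent of $x$. For $i\ne j$, with $\Gamma_i$ the $i$th row of $\Gamma$,
$$Z_{ij}=\chi\big[\Gamma_i^\top P\Gamma_j+t\,b^\top P(\Gamma_i+\Gamma_j)-t^2h_1^2\big]+\Omega_{ij}/\ell .$$
By Gaussian tail bounds, all these entries are $O(\chi\sqrt p\,\ell^2+\ell^{-1/2})=o(1)$ with probability $1-o(1)$.

With probability $1-o(1)$ we also have $\|z\|,\|\xi\|\lesssim\sqrt n$. Then $\zeta+th_1\mathbf 1$ is within $O(n^{-5/2})$ of $x/\sqrt{q(1-q)}$. Hence
$$Y^{(t)}=\lambda xx^\top+Z+\Delta,\qquad \|\Delta\|_F=O(n^{-2}),$$
with $\Delta$ independent of $\Omega$. Adding $\Delta$ to $\Omega/\ell$ changes its law by $O(\ell n^{-2})$ in total variation.

So $(x,Y^{(t)})$ is within $o(1)$ in total variation of an instance of (1). The algorithm therefore outputs $K$ with probability at least $1/2-o(1)$. Finally, $\zeta=Bh$ lies in the column span and $\|z-\zeta\|=O(n^{-5/2})$, so the test then accepts. ∎

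### B.2 The Low-Degree Bound

**Proof of Proposition 8.** Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and put $\mu_j=\mathbb E\,\mathrm{He}_j(\zeta_1)/\sqrt{j!}$. Given $h$, the likelihood ratio of a row $B_i$ is $\sum_j\mu_j\mathrm{He}_j(\langle B_i,h\rangle)/\sqrt{j!}$. Hermite orthogonality gives, as in [18],
$$\|\mathcal L^{\le r}\|^2=\sum_{s=0}^r\mathbb E\langle h,h'\rangle^s\sum_{\alpha\in\mathbb N^n,\ |\alpha|=s}\ \prod_{i}\mu_{\alpha_i}^2 ,$$
where $h'$ is an independent copy of $h$.

We have $\mu_0=1$ and $\mu_1=\mu_2=0$. Adding the noise $\xi$ multiplies the $j$th Hermite moment of $z_1$ by $(1-n^{-6})^{j/2}\le1$.

Let $g$ be standard Gaussian. We use $\mathrm{He}_j(y)=\mathbb E(y+\mathrm ig)^j$, together with $\mathbb E|g|^j\le\sqrt{j!}$ and $\mathbb E|z_1|^j\le q^{1-j/2}$. For $j\ge3$ these give $|\mu_j|\le2^{j+1}q^{1-j/2}$, and so $\mu_j^2\le16^jq^{2-j}$.

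A contributing $\alpha$ has $a\le s/3$ nonzero entries. Since $nq^2\ge1$, for $s\geq3$ the inner sum is at most
$$\sum_{1\le a\le s/3}n^a\binom{s-1}{a-1}16^sq^{2a-s}\le32^s(n/q)^{s/3}.$$
Finally, $|\mathbb E\langle h,h'\rangle^s|\le(s/p)^{s/2}$ and $\sqrt p\ge(n/q)^{1/3}n^{\gamma/6}$. Therefore
$$\|\mathcal L^{\le r}\|^2\le1+\sum_{s=3}^r\big(32\sqrt r\,n^{-\gamma/6}\big)^s=1+o(1).\qquad∎$$
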